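\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\mathbb{I}}

\title{A short proof of the exponential limit for \\
generalized R\'enyi statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Kevei and Viharos showed that generalized R\'enyi statistics, listed in
random order, are asymptotically independent and exponential. We derive
their theorem in a few lines from the law of large numbers. When the
summands are read backwards, each statistic can be written in terms of
sample means, and when the permutation is generated by ranks, the
coordinates converge almost surely. The same construction gives convergence
of moments under the minimal moment condition.
\end{abstract}

\section{Introduction and main results}

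Let $Z_1, Z_2, \ldots$ be an independent identically distributed (iid)
sequence of integrable random variables, and write $\gamma = E(Z_1)$.
Following Kevei and Viharos \cite{KV}, we call the weighted sums
\begin{equation} \label{eq:def}
X_{m,n} = \sum_{j=1}^m \frac{Z_j}{n+1-j}, \quad 1 \leq m \leq n,
\end{equation}
\emph{generalized R\'enyi statistics}. The name comes from the exponential
case, in which R\'enyi \cite{Renyi} identified \eqref{eq:def} as an ordered
exponential sample. Shuffling the sums then gives back an iid exponential
sample. The main theorem of \cite{KV} says that in the limit the same
happens for every distribution with positive mean. We write
$\stackrel{\mathcal{D}}{=}$ and $\stackrel{\mathcal{D}}{\longrightarrow}$
for equality and convergence in distribution.

\begin{theorem}[{\cite[Theorem 1]{KV}}] \label{thm:main}
Let the $Z$'s be iid with mean $\gamma \in (0,\infty)$. Independently of
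them, choose $(\delta_1, \ldots, \delta_n)$ uniformly among the permutations
of $(1, \ldots, n)$. Then for each fixed $k \geq 1$, as $n \to \infty$,
\[
(X_{\delta_1,n}, \ldots, X_{\delta_k,n})
\stackrel{\mathcal{D}}{\longrightarrow} (Y_1, \ldots, Y_k),
\]
where the $Y$'s are iid exponential with mean $\gamma$.
\end{theorem}

The $Z$'s may take both signs, and no moment beyond the first is required.
The proof in \cite{KV}, the only earlier one that we know of, is an
asymptotic analysis of the joint characteristic function. The purpose of
this note is to give a simpler proof. Reversing the order of
$Z_1, \ldots, Z_n$ turns $X_{n-r,n}$ into $\sum_{j=r+1}^n Z_j/j$, whose
weights no longer depend on $n$. A telescoping identity shows that this sum
tends to $-\gamma \log u$ when $r/n \to u \in (0,1)$. The shuffling makes
$u$ uniform, and this produces the exponential law.

The construction also handles the moments.

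\begin{theorem} \label{thm:moments}
In the setting of Theorem \ref{thm:main}, if $E(|Z_1|^k) < \infty$ for an
integer $k \geq 1$, then $E(X_{\delta_1,n}^k) \to k! \, \gamma^k$. If
$E(Z_1^2) < \infty$, then $E(X_{\delta_1,n} X_{\delta_2,n}) \to \gamma^2$.
\end{theorem}

These limits were obtained in \cite[Theorem 2]{KV} by solving recursions,
under the assumption that all moments of $Z_1$ are finite. The condition
$E(|Z_1|^k) < \infty$ is necessary for the $k$th moment to be finite,
because $X_{\delta_1,n} = Z_1/n$ when $\delta_1 = 1$.

\smallskip

The tools that we combine are classical. Comparing ranks with the uniform
variables that generate them is H\'ajek's device from the theory of rank
tests, see H\'ajek \cite{Hajek}, or H\'ajek and \v{S}id\'ak \cite{HS}.
Identity \eqref{eq:key} below is the partial summation by which Ces\`aro
summability implies logarithmic summability, see Hardy \cite{Hardy}. For the
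passage from ordinary to weighted averages of random variables, see Jamison,
Orey and Pruitt \cite{JOP}, and Etemadi \cite{Etemadi}. We do not use any
result of these works, nor R\'enyi's representation.

Section \ref{sect:stat} interprets the argument statistically and compares
it with the original one. The proofs are in Section \ref{sect:proofs}, which
does not depend on Section \ref{sect:stat}.

\section{Statistical interpretation and comparison} \label{sect:stat}

\subsection{Hill's estimator}

For nonnegative $Z$'s and a scale $C > 0$, Kevei and Viharos use
$W_{m,n} = C e^{X_{m,n}}$, with $W_{0,n} = C$, as a model for ordered
heavy-tailed data. They observe that the estimator of Hill \cite{Hill} is
then a sample mean,
\[
\widehat \gamma_n(k)
= \frac{1}{k} \sum_{j=1}^k \log \frac{W_{n+1-j,n}}{W_{n-k,n}}
= \frac{1}{k} \sum_{j=1}^k Z_{n+1-j}.
\]
These means of the reversed sequence are exactly the ones in our proof.
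Applied to $Z_n, \ldots, Z_1$, identity \eqref{eq:key} reads
\[
\log \frac{W_{n-r,n}}{C} = \widehat \gamma_n(n) - \widehat \gamma_n(r)
+ \sum_{j=r+1}^n \frac{\widehat \gamma_n(j-1)}{j}, \quad 1 \leq r < n.
\]
This formula recovers the data from the Hill plot. It exhibits Theorem
\ref{thm:main} as a consequence of the consistency of Hill's estimator in
this model.

\subsection{Comparison with the original proof}

The argument in \cite{KV} begins with a formula for the joint characteristic
function as a sum of products over $k$-tuples of distinct indices. Indices
above $(1-\varepsilon) n$ are removed, the logarithm of each factor is
expanded with a uniform remainder, and harmonic sums are replaced by
logarithms. The resulting Riemann sum is evaluated as $n \to \infty$ and
then $\varepsilon \downarrow 0$. This is done first for $k = 1$ and then for
$k > 1$, where the sum must also be factorized asymptotically. L\'evy's
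continuity theorem concludes the proof.

Of these steps we keep only the comparison of a harmonic sum with a
logarithm. The case $k > 1$ needs no separate treatment, since almost sure
convergence of a vector can be checked one coordinate at a time. The only
limit theorem that we use is the strong law of large numbers, which says
that the sample means of iid integrable variables converge almost surely to
their expectation. By Remark \ref{rem:weak}, even this can be replaced by a
variance estimate.

\section{Proofs} \label{sect:proofs}

\noindent \emph{Proof of Theorem \ref{thm:main}.}\
Let $U_1, U_2, \ldots$ be iid uniform on $(0,1)$ and independent of the
$Z$'s. Then $Y_i = -\gamma \log U_i$, $i \geq 1$, are iid exponential with
mean $\gamma$. Put $R_{i,n} = \# \{ j \leq n : U_j < U_i \}$. By symmetry
$(n - R_{i,n})_{i \leq n}$ is a uniform random permutation of
$(1,\ldots,n)$, so we may take $\delta_i = n - R_{i,n}$. Replacing
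$(Z_1, \ldots, Z_n)$ in \eqref{eq:def} by $(Z_n, \ldots, Z_1)$, which has
the same distribution, we obtain
\begin{equation} \label{eq:V}
(X_{\delta_i,n})_{i \leq n} \stackrel{\mathcal{D}}{=} (V_{i,n})_{i \leq n},
\quad \text{where } \ V_{i,n} = \sum_{j = R_{i,n}+1}^n \frac{Z_j}{j}.
\end{equation}
Hence it suffices to show that $V_{i,n} \to Y_i$ almost surely for each $i$.

Fix $i$ and write $r = R_{i,n}$. Let $A_j = (Z_1 + \cdots + Z_j)/j$ and
$A_0 = 0$. Since $Z_j / j = A_j - A_{j-1} + A_{j-1}/j$, summation gives
\begin{equation} \label{eq:key}
\sum_{j=r+1}^n \frac{Z_j}{j} = A_n - A_r + \sum_{j=r+1}^n \frac{A_{j-1}}{j}.
\end{equation}
By the strong law of large numbers, almost surely $A_n \to \gamma$ and
$r/n \to U_i > 0$. For the second limit, note that given $U_i$ the events
$\{ U_j < U_i \}$, $j \neq i$, are independent with probability $U_i$. In
particular $r \to \infty$, so $\sup_{j \geq r} |A_j - \gamma| \to 0$.
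Therefore, by \eqref{eq:key}, almost surely
\[
V_{i,n} = o(1) + (\gamma + o(1)) \sum_{j=r+1}^n \frac{1}{j}
\longrightarrow - \gamma \log U_i = Y_i,
\]
as the last sum lies between $\log \frac{n+1}{r+1}$ and $\log \frac{n}{r}$.
\qed \medskip

The next two remarks are not needed for either theorem.

\begin{remark} \label{rem:weak}
The strong law is only a convenience. Let $\ind$ denote an indicator. Split
each $Z_j$ according to whether $|Z_j| \leq K$, and use the variance for the
bounded part and the triangle inequality for the rest. This gives
\[
E |A_j - \gamma| \leq K j^{-1/2} + 2 E \big( |Z_1| \ind(|Z_1| > K) \big)
\]
for every $K > 0$, so $E|A_j - \gamma| \to 0$. Given $U_i$, the variable $r$
is binomial with parameters $n-1$ and $U_i$, so $E (r/n - U_i)^2 \leq 1/n$.
Thus $r \to \infty$ and $L_n := \sum_{j=r+1}^n 1/j \to -\log U_i$ in
probability. By \eqref{eq:key},
\[
E \big( |V_{i,n} - \gamma L_n| \, \big| \, U_1, U_2, \ldots \big)
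\leq (2 + L_n) \sup_{j \geq r} E |A_j - \gamma|,
\]
and the right-hand side tends to $0$ in probability. It follows that
$V_{i,n} \to Y_i$ in probability, which is enough for Theorem
\ref{thm:main}.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} remains true for stationary ergodic $Z$'s with mean
$\gamma \in (0,\infty)$. Extend the sequence to a two-sided stationary one.
Since $(Z_1, \ldots, Z_n) \stackrel{\mathcal{D}}{=} (Z_{-n}, \ldots, Z_{-1})$,
relation \eqref{eq:V} holds with $Z_{-j}$ in place of $Z_j$. The sample
means of $Z_{-1}, Z_{-2}, \ldots$ tend to $\gamma$ almost surely by
Birkhoff's ergodic theorem, and the rest of the proof is unchanged.
\end{remark}

\noindent \emph{Proof of Theorem \ref{thm:moments}.}\
We have $E(Y_1^k) = k! \, \gamma^k$ and $E(Y_1 Y_2) = \gamma^2$. By
\eqref{eq:V}, both claims follow once we show that $E(|Z_1|^k) < \infty$
implies $\| V_{i,n} - Y_i \|_k \to 0$, where $\| \cdot \|_k$ is the $L^k$
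norm. The proof that $V_{i,n} \to Y_i = -\gamma \log U_i$ almost surely did
not use the sign of $\gamma$, so here we allow any real mean.

For $1 \leq m \leq n$, Minkowski's inequality gives
\[
\bigg\| \sum_{j=m}^n \frac{Z_j}{j} \bigg\|_k
\leq \Big( 1 - \log \frac{m}{n} \Big) \| Z_1 \|_k.
\]
Since $R_{i,n} + 1$ is uniform on $\{1, \ldots, n\}$ and independent of the
$Z$'s, and $1 - \log u$ is decreasing, we get
\begin{equation} \label{eq:norm}
\| V_{i,n} \|_k \leq c_k \| Z_1 \|_k, \quad \text{where } \
c_k^k = \int_0^1 (1 - \log u)^k \, du < \infty.
\end{equation}
Also $\| Y_i \|_k \leq c_k |\gamma| \leq c_k \| Z_1 \|_k$.

If $Z_1$ is bounded, then \eqref{eq:norm} with $2k$ in place of $k$ shows
that the variables $|V_{i,n}|^k$, $n \geq i$, are uniformly integrable.
Hence the almost sure convergence holds in $L^k$ too. In general, write
$Z_j = Z_j \ind(|Z_j| \leq K) + Z_j \ind(|Z_j| > K)$. Both $V_{i,n}$ and
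$Y_i = -E(Z_1) \log U_i$ are linear in the $Z$'s. Applying the bounded case
to the first part and the two norm bounds to the second, we obtain
\[
\limsup_{n \to \infty} \| V_{i,n} - Y_i \|_k
\leq 2 c_k \, \big\| Z_1 \ind(|Z_1| > K) \big\|_k.
\]
The right-hand side tends to $0$ as $K \to \infty$.
\qed

\end{document}
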